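\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheoremstyle{named}{}{}{\itshape}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
\theoremstyle{named}
\newtheorem*{namedtheorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the HEDCS Matching Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the hyperedge degree constrained subgraph (HEDCS), a sparsifier for matchings in $d$-uniform hypergraphs. Hanguir and Stein's main theorem says that an HEDCS with suitable parameters contains an $\epsilon$-restricted fractional matching of value at least $\big(\frac{d}{d^2-d+1}-\frac{\epsilon}{d-1}\big)\mu(G)$, where $\mu(G)$ is the size of a maximum matching of the whole hypergraph. We give a short, self-contained proof for every $d\ge2$, under the same hypotheses.
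\begin{itemize}
\item For $d\ge3$, we write down two fractional matchings. One application of Cauchy--Schwarz shows that the better of them is large enough.
\item For $d=2$, we combine similar weights with independent coin flips and a variance bound.
\end{itemize}
The first argument also gives the ratio $\frac{4}{d+8}(1-\frac{\epsilon}{3})$. For large $d$ this is about four times the original ratio, and for even $d\ge4$ no ratio above $\frac{4}{d+4}$ is possible.
\end{abstract}

\section{Introduction}

When a graph is too large for one machine, a common strategy is to replace it by a sparse subgraph that still has a large matching. The edge degree constrained subgraph (EDCS) of Bernstein and Stein \cite{BS15,BS16} achieves this through two local conditions on degrees. Hanguir and Stein \cite{HS} extended the conditions to hypergraphs and used the resulting subgraph, the HEDCS, in a massively parallel matching algorithm. The approximation guarantee of that algorithm comes from their main structural theorem: an HEDCS contains a large fractional matching in which every weight is either small or equal to one. This paper gives a simpler proof of that theorem.

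Throughout, $G=(V,E)$ is a finite \emph{$d$-uniform hypergraph} with $d\ge2$. That is, $E$ is a set of $d$-element subsets of $V$, which we call edges. A \emph{matching} is a set of pairwise disjoint edges, and $\mu(G)$ is the largest size of a matching. A \emph{fractional matching} gives nonnegative weights to the edges so that the \emph{load} of each vertex, meaning the total weight of the edges containing it, is at most $1$. Its \emph{value} is the sum of all the weights. It is \emph{$\epsilon$-restricted} if every weight lies in $[0,\epsilon]\cup\{1\}$. We identify a subgraph $H$ of $G$ with its edge set, and $\deg(v)$ always denotes the degree of $v$ in $H$.

\begin{definition}[\cite{HS}]
A subgraph $H$ of $G$ is an HEDCS$(G,\beta,\beta^-)$ if
\begin{itemize}
\item (P1): $\sum_{v\in e}\deg(v)\le\beta$ for every $e\in H$, and
\item (P2): $\sum_{v\in e}\deg(v)\ge\beta^-$ for every $e\in E\setminus H$.
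\end{itemize}
\end{definition}

\section{Our contribution and results}

Our main contribution is a new proof of the following theorem from \cite[Section 6]{HS}.

\begin{namedtheorem}[Theorem \ref{main} (restated)]
Let $d\ge2$, $0<\epsilon<1$, $\lambda=\frac{\epsilon}{6}$ and $\beta\ge\frac{8d^2}{d-1}\lambda^{-3}$. Every HEDCS$(G,\beta,(1-\lambda)\beta)$ of a $d$-uniform hypergraph $G$ contains an $\epsilon$-restricted fractional matching of value at least $\big(\frac{d}{d^2-d+1}-\frac{\epsilon}{d-1}\big)\mu(G)$.
\end{namedtheorem}

The whole proof is in Section \ref{sec:proof}, and it uses no earlier result about matchings. With one more line it gives a bound that is stronger for large $d$.

\begin{namedtheorem}[Corollary \ref{better} (restated)]
Under the same hypotheses, the HEDCS contains an $\epsilon$-restricted fractional matching of value at least $\frac{4}{d+8}(1-\frac{\epsilon}{3})\mu(G)$.
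\end{namedtheorem}

Appendix \ref{app} contains three complements that the proof does not need. It shows that the constant $4$ is best possible, it explains why graphs are treated separately, and it recovers the known bound on integral matchings in graphs.

\medskip
\noindent\textbf{Our techniques.}
As in \cite{BS16,HS}, we fix a maximum matching of $G$ and split its vertices into a set $Y$, covered by its edges in $H$, and a set $X$, covered by its other edges. The proof in \cite{HS} then rebuilds $X$ and $Y$ in two phases, to control how the edges of $H$ meet them. It follows a nonlinear function of the degrees through these changes, using Nesbitt's inequality and a further convexity estimate. Finally it samples part of a matching on $Y$ and analyses the result with a Chernoff bound and a case distinction.

We never modify $X$ or $Y$. This is possible because of our choice of weights: a vertex $u$ contributes $4\deg(u)/\beta^2$ to an edge. By (P1), a vertex of degree $t$ then receives at most $4t(\beta-t)/\beta^2\le1$ from all other vertices together, however the edges are placed. The total weight is quadratic in the degrees, so Cauchy--Schwarz and (P2) bound it from below. For $d\ge3$ the argument needs no randomness.

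\section{Related Work}

\textbf{EDCS in graphs.}
Bernstein and Stein showed that an EDCS with suitable parameters preserves almost $2/3$ of the maximum matching, first in bipartite graphs \cite{BS15} and then in general graphs \cite{BS16}. The second paper proceeds through $\epsilon$-restricted fractional matchings. Assadi and Bernstein \cite{AB19} gave a much simpler proof, which handles bipartite graphs by Hall's theorem and reduces general graphs to them by a Chernoff bound and the Lov\'asz Local Lemma. Behnezhad \cite{B21} used the Gallai--Edmonds decomposition to show that $\beta$ of order $1/\epsilon$ is enough. These two later proofs concern integral matchings and rely on structure theorems for graphs. For $d\ge3$ we know of no proof of Theorem \ref{main} other than the one in \cite{HS}.

\medskip
\noindent\textbf{Ideas used here.}
Applying convexity to a sum of squared degrees is familiar from the graph case; see \cite[Proposition 2.6]{AB19}. In our argument for $d=2$, a random part of the matching on $Y$ gets weight one and the rest of $Y$ is released to $X$. This idea is due to Bernstein and Stein \cite{BS16}. Azarmehr and Behnezhad \cite{AB23} use a closely related rounding: they sample edges of a maximum matching independently, rescale the surviving weights and repair overloaded vertices. Their fractional matching is built by applying the EDCS theorem repeatedly, whereas ours is an explicit function of the degrees.

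\section{A large $\epsilon$-restricted matching in an HEDCS}\label{sec:proof}

\begin{theorem}[Hanguir and Stein \cite{HS}]\label{main}
Let $d\ge2$, $0<\epsilon<1$, $\lambda=\frac{\epsilon}{6}$ and $\beta\ge\frac{8d^2}{d-1}\lambda^{-3}$. Let $G$ be a $d$-uniform hypergraph and let $H$ be an HEDCS$(G,\beta,(1-\lambda)\beta)$. Then $H$ contains an $\epsilon$-restricted fractional matching of value at least
\[
\Big(\frac{d}{d^2-d+1}-\frac{\epsilon}{d-1}\Big)\mu(G).
\]
\end{theorem}

We keep these hypotheses for the whole section. They give $\beta\ge32\lambda^{-3}\ge64\lambda^{-2}$, and in particular $4/\beta\le\epsilon$. By (P1), every degree is at most $\beta$. We will also use that, for every vertex $v$,
\begin{equation}\label{amgm}
4\deg(v)\,\big(\beta-\deg(v)\big)\le\beta^2 .
\end{equation}

Write $\mu=\mu(G)$, and let $\nu$ be the largest value of an $\epsilon$-restricted fractional matching in $H$. Fix a maximum matching $M^*$ of $G$ and put $M=M^*\cap H$. Let $Y$ be the set of vertices covered by $M$, and $X$ the set of vertices covered by $M^*\setminus M$. These sets are disjoint, and $|X\cup Y|=d\mu$.

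The first lemma below settles the case $d\ge3$, and the second settles $d=2$.

\begin{lemma}\label{hyper}
$(1-\lambda)\mu\le\nu+\frac12\sqrt{d\mu\nu}$.
\end{lemma}

\begin{proof}
\emph{First matching.} Let $H_0$ be the set of edges of $H$ that are disjoint from $Y$. Give weight $1$ to the edges of $M$ and weight $1/\beta$ to the edges of $H_0$. This is an $\epsilon$-restricted fractional matching, so
\begin{equation}\label{first}
\nu\ge|M|+|H_0|/\beta .
\end{equation}

\emph{Second matching.} For each $e\in H$, let $e^-$ be $e$ with one vertex of largest degree removed, and give $e$ the weight
\[
w_e=\frac{4}{\beta^2}\sum_{u\in e^-}\deg(u).
\]
By (P1) and the choice of the removed vertex, $w_e\le4(\beta-\deg(v))/\beta^2$ for every $v\in e$. Hence every weight is at most $4/\beta\le\epsilon$, and every load is at most $1$ by \eqref{amgm}. Let $r(v)$ be the number of edges $e\in H$ with $v\in e^-$. Since $r(v)\le\deg(v)$,
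\begin{equation}\label{second}
\nu\ge\sum_{e\in H}w_e=\frac{4}{\beta^2}\sum_{v\in V}r(v)\deg(v)\ge\frac{4}{\beta^2}\sum_{v\in V}r(v)^2 .
\end{equation}

\emph{Counting.} For $e\in H$, the set $e^-$ has at least $|e\cap X|+|e\cap Y|-1$ vertices in $X\cup Y$. This number is $|e\cap X|-1$ if $e\in H_0$, and at least $|e\cap X|$ otherwise. Sum over $e$, apply (P2) to the edges of $M^*\setminus M$, and use \eqref{first}:
\[
\sum_{v\in X\cup Y}r(v)\ \ge\ \sum_{x\in X}\deg(x)-|H_0|\ \ge\ (1-\lambda)\beta\,(\mu-|M|)-|H_0|\ \ge\ \beta\big((1-\lambda)\mu-\nu\big).
\]
The sum on the left has $d\mu$ terms. By Cauchy--Schwarz and \eqref{second}, it is at most $\frac{\beta}{2}\sqrt{d\mu\nu}$.
\end{proof}

\begin{lemma}\label{graph}
If $d=2$, then $\nu\ge\big(\frac23(1-\lambda)^2-\frac{8}{\sqrt\beta}\big)\mu$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $R$ contain each edge of $M$ independently with probability $2/3$. For $v\in Y$, put $c(v)=0$ if $R$ covers $v$ and $c(v)=1$ otherwise. For $v\notin Y$, put $c(v)=1/3$. Thus $\E[c(v)]=1/3$ for every $v$.

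Each $x\in X$ sends the amount $4\deg(x)c(v)/\beta^2$ to each of its neighbors $v$ in $H$. By (P1) and \eqref{amgm}, a vertex $v$ receives at most $c(v)$ in total. Let $L_x$ be the total sent by $x$. If $L_x>2/3$, scale down the amounts sent by $x$ so that they sum to $2/3$.

Give weight $1$ to the edges of $R$. Give every other edge of $H$ the total amount sent along it, which is at most $4/\beta\le\epsilon$ by (P1). A vertex of $X$ has load at most $\frac23+\frac13$, a vertex covered by $R$ has load $1$, and any other vertex $v$ has load at most $c(v)\le1$. So for every $R$ we have an $\epsilon$-restricted fractional matching, and
\begin{equation}\label{third}
\nu\ge|R|+\sum_{x\in X}\min\{L_x,\tfrac23\}.
\end{equation}

\emph{Expected value.} Put $t_x=\deg(x)/\beta$, so that $\E[L_x]=\frac43t_x^2$. Up to an additive constant, $L_x$ is a sum of at most $\beta$ independent terms, one for each edge of $M$ that contains a neighbor of $x$. Each term accounts for at most two edges at $x$, so it lies in $[0,8/\beta]$ and has variance at most $16/\beta^2$. Hence $\E\big|L_x-\E[L_x]\big|\le\sqrt{\operatorname{Var}(L_x)}\le4/\sqrt\beta$, and
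\[
\E\big[\min\{L_x,\tfrac23\}\big]\ge\tfrac23\min\{2t_x^2,1\}-4/\sqrt\beta .
\]
For an edge $\{x,x'\}\in M^*\setminus M$, (P2) gives $2t_x^2+2t_{x'}^2\ge(t_x+t_{x'})^2\ge(1-\lambda)^2$. As $(1-\lambda)^2\le1$, it follows that
\begin{equation}\label{pair}
\min\{2t_x^2,1\}+\min\{2t_{x'}^2,1\}\ge(1-\lambda)^2 .
\end{equation}
Taking expectations in \eqref{third} now yields $\nu\ge\frac23|M|+\frac23(1-\lambda)^2(\mu-|M|)-4|X|/\sqrt\beta$. The lemma follows because $|X|\le2\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose $d=2$. Since $8/\sqrt\beta\le\lambda$, Lemma \ref{graph} gives $\nu\ge(\frac23-\frac73\lambda)\mu\ge(\frac23-\epsilon)\mu$, as required.

Suppose $d\ge3$. By the AM--GM inequality, $\frac12\sqrt{d\mu\nu}\le\frac14(\mu+d\nu)$, so Lemma \ref{hyper} gives
\[
\nu\ge\frac{3-4\lambda}{d+4}\,\mu .
\]
This suffices, because $\frac{4\lambda}{d+4}\le\frac{\epsilon}{d-1}$ and
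\[
\frac{3}{d+4}-\frac{d}{d^2-d+1}=\frac{(2d-1)(d-3)}{(d+4)(d^2-d+1)}\ge0 .\qedhere
\]
\end{proof}

\begin{corollary}\label{better}
Under the hypotheses of Theorem \ref{main}, $H$ contains an $\epsilon$-restricted fractional matching of value at least $\frac{4}{d+8}(1-\frac{\epsilon}{3})\mu(G)$.
\end{corollary}

\begin{proof}
Using $\frac12\sqrt{d\mu\nu}\le\frac12\mu+\frac18d\nu$ in Lemma \ref{hyper} gives $\nu\ge\frac{4-8\lambda}{d+8}\mu$.
\end{proof}

\section{Conclusion}

Weights that are linear in the degrees are enough to prove the HEDCS matching theorem. By Corollary \ref{better} and Proposition \ref{tight}, for even $d\ge4$ the best ratio in that theorem, as $\epsilon\to0$, lies between $\frac{4}{d+8}$ and $\frac{4}{d+4}$. We have not determined it exactly. It would also be interesting to find the best ratio for integral matchings in an HEDCS when $d\ge3$.

\appendix
\section{Additional results}\label{app}

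\subsection{The constant $4$ is best possible}

\begin{proposition}\label{tight}
Let $d=2k\ge4$ be even and let $D\ge1$ be an integer. There are a $d$-uniform hypergraph $G$ and an HEDCS$(G,dD+k,dD)$ in which every fractional matching has value at most $\frac{4}{d+4}\mu(G)$.
\end{proposition}

For any fixed $\epsilon$, this HEDCS meets the hypotheses of Theorem \ref{main} once $D$ is large.

\begin{proof}
Take two \emph{centers}. Give each center $k$ \emph{groups} of $k$ further vertices, all groups being disjoint. For each group, $H$ has $D$ edges, each made of the group, its center and $k-1$ new vertices. For each center, $H$ also has one \emph{pendant} edge, made of the center and $d-1$ new vertices. To obtain $G$, partition the $2k^2$ group vertices into $k$ sets of size $d$ and add these sets as edges.

In $H$, centers have degree $kD+1$, group vertices have degree $D$, and all other vertices have degree $1$. So the degree sum is $kD+d\le dD+k$ on a pendant edge, $dD+k$ on any other edge of $H$, and $dD$ on an added edge. The added and pendant edges form a matching of size $k+2$. Every edge of $H$ contains a center, so a fractional matching in $H$ has value at most $2=\frac{4}{d+4}(k+2)$.
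\end{proof}

\subsection{Why graphs are treated separately}

The proof of Lemma \ref{hyper} remains valid if edges may be repeated. For $d=2$, however, Theorem \ref{main} is false with repeated edges. Any proof of that case must therefore use their absence, as our variance bound does.

For a counterexample, let $H$ consist of two triangles $x_iy_iz_i$ ($i=1,2$) and a star with center $s$ and leaves $u_0,u_1,u_2$. For $i=1,2$, give the edges $x_iy_i$, $x_iz_i$ and $su_i$ multiplicity $D$. Form $G$ by adding $x_1u_1$ and $x_2u_2$. Then $H$ is an HEDCS$(G,3D+1,3D)$ and $\mu(G)=5$. An $\epsilon$-restricted fractional matching has value at most $1+\epsilon$ on each triangle and at most $1$ on the star. For $\epsilon<1/21$, the total $3+2\epsilon$ is less than $5(\frac23-\epsilon)$, however large $D$ is.

\subsection{Integral matchings in graphs}

Our weights also give a short proof of the guarantee of \cite{B21}, with different constants. We use Edmonds' matching polytope theorem \cite{E65}: a fractional matching in a graph is a convex combination of matchings if, for every $k\ge1$, every set of $2k+1$ vertices spans weight at most $k$. The check of these inequalities is standard; see \cite[Proposition 3.2 and Lemma 4.7]{AB23}.

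\begin{proposition}
Let $G$ be a simple graph, let $0\le\lambda<1$ and $\beta\ge4$, and let $H$ be an HEDCS$(G,\beta,(1-\lambda)\beta)$. Then $\mu(H)\ge\frac23(1-\lambda)^2(1-\frac4\beta)\mu(G)$.
\end{proposition}

\begin{proof}
Run the construction of Lemma \ref{graph} without randomness: put $c(v)=1/3$ for every $v$, and give every edge of $M$ weight $2/3$. All loads are at most $\frac23+\frac13$, and edges outside $M$ have weight at most $\frac{4}{3\beta}$. Now $L_x=\frac43t_x^2$ exactly. By \eqref{pair}, which uses only (P2), the value is at least $\frac23(1-\lambda)^2\mu(G)$.

Consider a set of $2k+1$ vertices. If $2k+1\le\beta/4$, it spans weight at most $\frac{2k}{3}+k(2k+1)\frac{4}{3\beta}\le k$. Otherwise it spans weight at most $\frac{2k+1}{2}$, and $(1-\frac4\beta)\frac{2k+1}{2}\le k$. So Edmonds' theorem applies once all weights are multiplied by $1-\frac4\beta$.
\end{proof}

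\end{document}
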